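\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\BP}{\mathcal{BP}}
\newcommand{\FBP}{\mathcal{FBP}}
\newcommand{\owa}{\mathrm{owa}}
\newcommand{\OWA}{\mathrm{OWA}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Tight approximation bounds for bottleneck problems with uncertain costs and the OWA criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns bottleneck combinatorial optimization problems with $K$ cost scenarios, aggregated by the Ordered Weighted Averaging (OWA) operator. For the average criterion, Kasperski and Zieli\'nski gave a $K$-approximation algorithm and a constant lower bound, and asked to close the gap. We close it, up to constant factors, for all four network problems they considered. The best ratio attainable in randomized polynomial time is $\Theta(K/\log K)$ for paths, cuts and assignments, and $\Theta(K/\log^2K)$ for spanning trees. For the first three problems we also determine the best ratio for every nonincreasing weight distribution. The algorithms are unconditional. The lower bounds assume the randomized Exponential Time Hypothesis or, for spanning trees, its gap version.
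\end{abstract}

\section{Introduction}

Let $E$ be a set of $n$ \emph{elements} with nonnegative costs and let $\Phi\subseteq 2^E$ be a set of \emph{feasible solutions}. The \emph{bottleneck problem} $\BP$ asks for a feasible solution whose most expensive element is as cheap as possible. When $\Phi$ consists of the $s$--$t$ paths, $s$--$t$ cuts, perfect matchings or spanning trees of a graph, we obtain \textsc{Bottleneck Path}, \textsc{Cut}, \textsc{Assignment} and \textsc{Spanning Tree}. We write $\FBP$ for the task of finding a feasible solution inside a given subset of $E$, or reporting that there is none. It is polynomially solvable in all four cases.

Kasperski and Zieli\'nski~\cite{KZ} studied $\BP$ under $K$ cost scenarios, combining the $K$ bottleneck costs of a solution by Yager's OWA operator~\cite{Ya}. With arbitrary weights the problem is not approximable at all unless P=NP. With nonincreasing weights, which express risk aversion, they obtained the ratio $1/w_1\le K$. For the average criterion this ratio is $K$, whereas their lower bound is $7/6-\epsilon$ (quoted as $8/7-\epsilon$ in their summary). They singled out this gap as their main open problem.

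The closest later work known to us is by Friemel, Hoitz, Keldenich and Schmidt~\cite{FHKS}, who minimize a sum of $K$ bottleneck costs over matchings. They obtain the ratio $K/d$ in polynomial time for each constant $d$, and exclude the ratio $K^{1/(\log\log K)^{O(1)}}$ unless P=NP. With 0--1 costs, the average criterion is closely related to \textsc{Red-Blue Set Cover} and \textsc{Minimum Monotone Satisfying Assignment}. Their approximability has mostly been studied in terms of the size of the instance~\cite{DS,CMV} or of the optimal value~\cite{Ma,GLRZ}.

In this paper we assign to every nonincreasing weight vector an explicit number $\rho\le\lceil 1/w_1\rceil$, which is $\Theta(K/\log K)$ for the average. If $\FBP$ is polynomially solvable, the OWA problem is approximable within $16\rho$ (Theorem~\ref{thmgen}). For paths, cuts and assignments it is not approximable within $o(\rho)$ (Theorem~\ref{thmpath}). Spanning trees turn out to be easier. For them, and for the bases of any matroid, the average is approximable within $O(K/\log^2K)$ (Theorem~\ref{thmmat}), and this order is again optimal (Theorem~\ref{thmtree}). The complexity assumptions are stated in Section~\ref{sechard}. Borrowed techniques are credited where they are used.

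\section{Problem formulation}

Let $[K]=\{1,\dots,K\}$ and $\log=\log_2$. Each element $e$ has a cost vector $\pmb c(e)\in\mathbb Q_+^K$, whose entry $c_j(e)$ is its cost under scenario $j$. Maxima and inequalities of vectors are taken coordinatewise. The cost vector of a solution $X$ is $\pmb F(X)=\max_{e\in X}\pmb c(e)$. Throughout the paper the weights satisfy $w_1\ge\dots\ge w_K\ge0$ and sum to 1. For $\pmb u\in\mathbb R_+^K$ with sorted entries $u_{(1)}\ge\dots\ge u_{(K)}$, put $\owa(\pmb u)=\sum_jw_ju_{(j)}$. We study
$$\textsc{Min-Owa}~\BP:\quad \OPT=\min_{X\in\Phi}\OWA(X),\qquad \OWA(X)=\owa(\pmb F(X)).$$
For $w_1=\dots=w_K=1/K$ this problem is called \textsc{Min-Average}~$\BP$.

The function $\owa$ is monotone, positively homogeneous and subadditive. Let $W(j)=w_1+\dots+w_j$, with $W(0)=0$ and $W(j)=1$ for $j>K$. Then $W(rj)\le rW(j)$ for every positive integer $r$. For nested sets $S_i\subseteq[K]$ and numbers $a_i\ge0$ we have
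\begin{equation}\label{nested}
\owa\Big(\sum_ia_i\one_{S_i}\Big)=\sum_ia_iW(|S_i|).
\end{equation}

For a positive integer $r$ define
$$m_r(j)=\max\{m\in[K]:W(m)\le rW(j)\},\qquad \Pi(r)=\prod_{j\in[K]}\frac K{m_r(j)},$$
and let
$$\rho=\min\{r\in\{1,2,\dots\}:\Pi(r)\le K\}.$$
The number $m_r(j)$ is nondecreasing in $j$ and is at least $\min\{K,rj\}$. Hence
\begin{equation}\label{pibound}
\Pi(r)\le\prod_{j\le K/r}\frac{K/r}{j}\le e^{K/r}.
\end{equation}
Also $\Pi(r)=1$ for $r\ge1/w_1$. Thus $\rho\le\min\{\lceil1/w_1\rceil,\lceil K/\ln K\rceil\}$ for $K\ge2$.

If $w_1=\dots=w_\ell=1/\ell$, then $\Pi(r)=\prod_{j<\ell/r}K/(rj)$. This lies between $(2K/\ell)^{\lfloor\ell/(2r)\rfloor}$ and $(eK/\ell)^{\ell/r}$, which gives the values in Table~\ref{tabrho}.

\begin{table}[ht]
\centering
\caption{The value of $\rho$ for some criteria.}\label{tabrho}
\begin{tabular}{ll}\hline
Criterion & $\rho$\\ \hline
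maximum & $1$\\
average of the $\ell$ largest costs & $\Theta(\ell\log(2K/\ell)/\log K)$\\
average & $\Theta(K/\log K)$\\ \hline
\end{tabular}
\end{table}

A problem is \emph{approximable within} $\alpha$ if some polynomial time algorithm, possibly randomized, returns a feasible solution whose value is at most $\alpha\cdot\OPT$ with probability at least $2/3$.

\section{Hard cases}\label{sechard}

In this section we fix, for every $K$, an arbitrary nonincreasing rational weight vector, computable in time polynomial in $K$. Then $\rho$ is a function of $K$. We use two hypotheses about bounded-error randomized algorithms.
\begin{itemize}
\item[(H1)] There is no constant $d$ such that, for every fixed $k$, the $k$-\textsc{Clique} problem on $\nu$ vertices is solvable in $O(\nu^d)$ time.
\item[(H2)] There are constants $c,\delta_0>0$ and an integer $\Delta$ with the following property. Consider 3-CNF formulas with $\nu$ clauses, each sharing a variable with at most $\Delta$ others. No $O(2^{c\nu})$ time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least $\delta_0\nu$ clauses.
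\end{itemize}
Hypothesis (H1) is a form of FPT${}\ne{}$W[1] and follows from the randomized Exponential Time Hypothesis (ETH)~\cite{CHKX}. Hypothesis (H2) is the randomized Gap-ETH~\cite{Di,MR}, with occurrences bounded by the linear size reduction of~\cite{PY}.

Our reductions may produce equal scenarios, while~\cite{KZ} requires distinct ones. This is immaterial. One can add $K$ copies of an edge in parallel with it (in series, for cuts) and raise the cost of the $j$th copy under scenario $j$ above all other costs. The scenarios become distinct and $\OPT$ does not change.

The first lemma builds the scenario set in both reductions. It is a weighted version of a random disperser. Dispersers were used to amplify gaps of monotone minimization problems by Umans~\cite{Um}.

\begin{lem}\label{lemscen}
Let $\rho\ge2$, let $g$ be a positive integer, and let $Y$ be a set with $|Y|\le K^g$. In time polynomial in $|Y|$, $K$ and $g$ one can sample vectors $\pmb a_y\in\mathbb Q_+^K$, $y\in Y$, such that $\owa(\pmb a_y)\le4g$ for all $y$ and, with probability at least $1-1/K!$,
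\begin{equation}\label{disp}
\owa\big(\max_{y\in U}\pmb a_y\big)>\rho/4\quad\text{for all }U\subseteq Y\text{ with }|U|\ge2K.
\end{equation}
\end{lem}
\begin{proof}
Let $r=\rho-1\ge\rho/2$, so that $\Pi(r)>K$. Put $\lambda_j=\sum_{i=m_r(j)+1}^K1/i$. Then $\lambda_j\le\ln(K/m_r(j))\le2\lambda_j$, and so $\Lambda=\sum_j\lambda_j>\frac12\ln K$. Define
$$\alpha_j=\lambda_j/\Lambda,\qquad\theta_j=\sum_{l=j}^K\alpha_l/W(l).$$
Choose $s_1,\dots,s_K\in[K]$ independently and uniformly, and let $\pmb v=\max_j\theta_j\one_{\{s_j\}}$. The $j$th largest entry of $\pmb v$ is at most $\theta_j$. Hence $\owa(\pmb v)\le\sum_jw_j\theta_j=\sum_l\alpha_l=1$.

Fix $\pmb u\ge0$ with $\owa(\pmb u)\le r/2$ and put $S_j=\{s:u_s\ge\theta_j\}$. These sets are nested and $\pmb u\ge\sum_j(\alpha_j/W(j))\one_{S_j}$. By~(\ref{nested}),
$$\sum_j\alpha_j\frac{W(|S_j|)}{W(j)}\le\frac r2.$$
So the set $I=\{j:W(|S_j|)\le rW(j)\}$ satisfies $\sum_{j\in I}\alpha_j\ge1/2$. Since $|S_j|\le m_r(j)$ for $j\in I$,
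$$\Pr[\pmb v\le\pmb u]=\prod_j\frac{|S_j|}K\le\prod_{j\in I}e^{-\lambda_j}\le e^{-\Lambda/2}\le K^{-1/4}.$$

Let each $\pmb a_y$ be the maximum of $4g$ fresh independent copies of $\pmb v$. Then $\owa(\pmb a_y)\le4g$ and $\Pr[\pmb a_y\le\pmb u]\le K^{-g}$. Thus $\pmb u$ dominates $2K$ of the vectors with probability at most $\binom{|Y|}{2K}K^{-2Kg}\le1/(2K)!$. Every maximum in~(\ref{disp}) belongs to $\{0,\theta_1,\dots,\theta_K\}^K$. Hence~(\ref{disp}) fails with probability at most $(K+1)^K/(2K)!\le1/K!$.
\end{proof}

The formula in the next proof is a variant of the hashing construction of Marx~\cite{Ma}, with parameters of the order chosen by Guruswami, Lin, Ren and Zheng~\cite{GLRZ}.

\begin{thm}\label{thmpath}
Assume (H1). If $\BP$ is \textsc{Bottleneck Path}, \textsc{Cut} or \textsc{Assignment}, then \textsc{Min-Owa}~$\BP$ is not approximable within $o(\rho)$ as $K\to\infty$.
\end{thm}
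\begin{proof}
Suppose that such an algorithm exists. Then $\rho\to\infty$, since a ratio is at least 1. Fix $k\ge2$. Let $G$ be a simple graph with vertex set $[\nu]$ and edge set $Y$, where $\nu$ is large. Put $K=\lceil\nu^{1/k}\rceil$. Regard the edges as Boolean variables and form
$$\psi=\bigwedge_{\substack{p\le K^3\\p\text{ prime}}}\ \bigvee_{z\in\mathbb Z_p^k}\ \bigwedge_{1\le i<j\le k}\ \bigvee_{\substack{\{x,x'\}\in Y\\x\equiv z_i,\ x'\equiv z_j\ (\mathrm{mod}\ p)}}\{x,x'\}.$$
Its size is $O(K^{3k+3}k^2\nu^2)=O(\nu^7)$. The edges of any $k$-clique satisfy $\psi$.

Conversely, let a set $U$ of fewer than $2K$ edges satisfy $\psi$. Its endpoints have fewer than $8K^2$ positive differences, each with at most $k\log K$ prime divisors. There are $\Omega(K^3/\log K)$ primes up to $K^3$, so the endpoints are distinct modulo one of them. For this prime, the vector $z$ of a true conjunction identifies $k$ pairwise adjacent vertices. Hence, if $G$ has no $k$-clique, every set satisfying $\psi$ has at least $2K$ members.

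Eliminate the empty disjunctions from $\psi$, and answer ``no'' if $\psi$ becomes false. Apply Lemma~\ref{lemscen} with $g=2k$. Turn each occurrence of a variable $y$ into an edge with cost vector $\pmb a_y$, and build the network as follows.
\begin{itemize}
\item For paths, replace $\wedge$ by series composition and $\vee$ by parallel composition.
\item For cuts, exchange the two compositions.
\item For assignments, direct the path network from $s$ to $t$. Create a left node $v'$ for each $v\ne t$ and a right node $v''$ for each $v\ne s$. Replace each arc $(u,v)$ by the edge $u'v''$, and add edges $v'v''$ of zero cost for $v\ne s,t$. Every perfect matching contains an $s$--$t$ path, and every such path extends to a perfect matching at zero cost.
\end{itemize}
In each case the variables of a feasible solution satisfy $\psi$, and every set satisfying $\psi$ contains the variables of some feasible solution.

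If $G$ has a $k$-clique, then $\OPT\le\binom k2\cdot8k\le4k^3$. For large $\nu$ the algorithm then finds a solution of value at most $4k^3\cdot o(\rho)\le\rho/4$, with probability at least $2/3$. If $G$ has no $k$-clique, then $\OPT>\rho/4$ with probability $1-o(1)$, by~(\ref{disp}). We have decided $k$-\textsc{Clique} in time $O(\nu^d)$ with $d$ independent of $k$, contrary to (H1).
\end{proof}

This reduction does not carry over to spanning trees, and Theorem~\ref{thmmat} will show that its conclusion fails for them. For trees we need two lemmas on cliques. The first says that, within any small set of vertices of a random graph, most edges of every large clique lie in one sparse graph. It is similar in spirit to presampling for random oracles~\cite{Un}. Given a sequence $v_1,v_2,\dots$ and a set $Z$, write $Z_{<i}=Z\cap\{v_1,\dots,v_{i-1}\}$.

\begin{lem}\label{lemrand}
Let $N\ge1$ and $1\le\tau\le b$ be integers, and let $H$ be a uniformly random graph on a set of at most $2^{5N}$ vertices. With probability at least $1-2^{1-N}$, for every sequence $v_1,\dots,v_q$ of $q\le b$ distinct vertices there are sets $D_i\subseteq\{v_1,\dots,v_{i-1}\}$ such that
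\begin{itemize}
\item[(a)] $|D_1|+\dots+|D_i|\le17N\tau i$ for all $i\le q$;
\item[(b)] every $\tau$-clique $Z\subseteq\{v_1,\dots,v_q\}$ satisfies $\sum_{v_i\in Z}|Z_{<i}\setminus D_i|\le\tau(1+\log b)$.
\end{itemize}
\end{lem}
\begin{proof}
Fix a sequence and identify $v_i$ with $i$. Give every $\tau$-subset $Z$ of $[b]$ the mass $y(Z)=1$. In step $i$ reveal the set $R_i$ of neighbors of $i$ in $[i-1]$. For $D\subseteq[i-1]$ let $\varphi(Z,D)=2^{|Z_{<i}\setminus D|}$ if $Z_{<i}\subseteq R_i$, and $\varphi(Z,D)=0$ otherwise. Let $D_i$ be the lexicographically first among the smallest sets $D$ with
\begin{equation}\label{mass}
\sum_{Z\ni i}y(Z)\varphi(Z,D)\le2\sum_{Z\ni i}y(Z).
\end{equation}
It exists, because $D=[i-1]$ qualifies. Then multiply the mass of each $Z\ni i$ by $\varphi(Z,D_i)/2$.

The total mass never increases, so it stays at most $b^\tau$. The final mass of a clique $Z$ is $2^{\sigma-\tau}$, where $\sigma$ is the sum in (b). This proves (b).

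To prove (a), condition on the steps before $i$. The masses are then fixed and $R_i$ is uniformly distributed. We claim that $\Pr[|D_i|\ge M\tau]\le2^{-M}$ for each integer $M\ge1$. If the sets containing $i$ have total mass zero, then $D_i=\emptyset$. Otherwise draw $Z^1,\dots,Z^M$ independently among these sets, with probabilities proportional to their masses. Put $Y_0=\emptyset$, $Y_l=Y_{l-1}\cup Z^l_{<i}$ and
$$\Psi=\mathbb E_{Z^1,\dots,Z^M}\prod_{l=1}^M\varphi(Z^l,Y_{l-1})
=\mathbb E_{Z^1,\dots,Z^M}\big[2^{|Y_M|}\one[Y_M\subseteq R_i]\big].$$
By the second expression, the mean of $\Psi$ over $R_i$ is 1. If $|D_i|\ge M\tau$, then every possible $Y_{l-1}$ is smaller than $D_i$ and so violates~(\ref{mass}). The first expression then gives $\Psi\ge2^M$. The claim follows from Markov's inequality.

Thus $\xi_i=\lfloor|D_i|/\tau\rfloor$ satisfies $\mathbb E\,2^{\xi_i/2}\le\sum_{M\ge0}2^{-M/2}<4$, conditionally on the earlier steps. Consequently
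$$\Pr[\xi_1+\dots+\xi_i\ge16Ni]\le4^i2^{-8Ni}.$$
This event is determined by $H$ and the prefix $v_1,\dots,v_i$, and there are at most $2^{5Ni}$ prefixes of length $i$. So it occurs for some prefix with probability at most $\sum_{i\ge1}2^{-Ni}\le2^{1-N}$. Otherwise (a) holds, because $|D_i|\le\tau(\xi_i+1)$.
\end{proof}

The second lemma applies the container method of Kleitman and Winston~\cite{KW}. A \emph{transversal} of a multipartite graph is a set with one vertex in each part.

\begin{lem}\label{lemcont}
Let $G$ be a graph with $N$ nonempty parts in which every transversal has at least $\delta N^2$ nonadjacent pairs, and let $D$ be a set of vertices. There is a family of at most $(1+|D|)^{(2/\delta)\ln(1+|D|)}$ sets, each disjoint from at least $\delta N/2$ parts, such that every clique $Z\subseteq D$ lies in one of them.
\end{lem}
\begin{proof}
Start with $C=D$, and let $C_p$ be the intersection of $C$ with part $p$. Suppose that $C$ misses fewer than $\delta N/2$ parts. Choose a uniformly random vertex in each nonempty $C_p$. The chosen vertices always have at least $\delta N^2/2$ nonadjacent pairs, as is seen by completing them to a transversal. Hence for some $v\in C$, the fractions of nonneighbors of $v$ in the other nonempty sets $C_p$ sum to at least $\delta N$.

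Take the first such $v$ in a fixed order. If $v\notin Z$, delete $v$ from $C$. If $v\in Z$, record $v$ and delete its nonneighbors in the other parts. Repeat until $C$ misses at least $\delta N/2$ parts. Each step shrinks $C$ and preserves $Z\subseteq C$.

Deleting a fraction $f$ of a nonempty $C_p$ lowers $\ln(1+|C_p|)$ by at least $f/2$. So each recording step lowers $\sum_p\ln(1+|C_p|)$ by at least $\delta N/2$, and at most $(2/\delta)\ln(1+|D|)$ vertices are recorded. The set of recorded vertices determines the whole process, and hence the final set $C$.
\end{proof}

The next reduction begins by splitting a formula into about $\sqrt\nu$ groups, as in the birthday repetition of~\cite{AIM}.

\begin{thm}\label{thmtree}
Assume (H2). Then \textsc{Min-Owa Bottleneck Spanning Tree} is not approximable within $o(\rho/\log K)$ as $K\to\infty$.
\end{thm}
\begin{proof}
Suppose that such an algorithm exists, so that again $\rho\to\infty$. Take a formula as in (H2), with $\nu$ large.

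\emph{A multipartite graph.} Call two clauses neighbors if they share a variable. Let $a=\lceil\sqrt\nu\rceil$ and $N=(\Delta^2+1)(a+1)$. Color the clauses one at a time with $N$ colors, keeping three properties: each color is used at most $a$ times, clauses at distance at most two have different colors, and each pair of colors appears on at most one pair of neighbors. These properties forbid at most $a$, $\Delta^2$ and $\Delta^2a$ colors for the next clause, respectively, so a color is always available.

Part $p$ of a graph $G_0$ consists of all ways of selecting one literal from each clause of color $p$. Vertices in different parts are adjacent unless they contain complementary literals. A satisfying assignment gives a transversal clique. For a no-instance, every transversal selects complementary literals in at least $\delta_0\nu$ pairs of clauses, since dropping one clause from each such pair leaves a satisfiable set. These pairs have different pairs of colors. So every transversal has at least $\delta N^2$ nonadjacent pairs, where $\delta\in(0,1)$ depends only on $\delta_0$ and $\Delta$.

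Replace each vertex by $4^N$ copies. There are at most $N3^N4^N\le2^{5N}$ copies in total. Let $H$ be a uniformly random graph on them. Join two copies in $G$ if they are adjacent in $H$ and their originals are adjacent in $G_0$. For a no-instance, $G$ satisfies the assumption of Lemma~\ref{lemcont}. For a yes-instance, choosing copies greedily gives a transversal clique of $G$, except with probability at most $N(1-2^{-N})^{4^N}=o(1)$.

\emph{The network.} Fix a small constant $\epsilon>0$ and put
$$\tau=\lceil\epsilon N\rceil,\qquad K=2^{\lfloor\delta^2\tau/200\rfloor},\qquad g=\lceil5N/\log K\rceil.$$
Note that $g$ stays bounded as $\nu\to\infty$. Apply Lemma~\ref{lemscen} to the vertex set of $G$. The network is a chain of bundles of parallel edges, with one bundle for each $\tau$-subset $T$ of $[N]$. The bundle of $T$ has one edge for each $\tau$-clique $Z$ of $G$ that meets all the parts in $T$. This edge has the cost vector $\max_{y\in Z}\pmb a_y$. If some bundle is empty, answer ``no''. A spanning tree is a choice of one clique $Z_T$ for every $T$. A transversal clique of $G$ gives a tree of value at most $4gN\le g^2\log K$.

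\emph{No-instances.} Suppose that $H$ satisfies the conclusion of Lemma~\ref{lemrand} with $b=2K$. We claim that $U=\bigcup_TZ_T$ has more than $b$ vertices for every spanning tree.

Assume not, and let $T$ be uniformly random. List $U$ as $v_1,\dots,v_q$ so that the numbers $\pi_i=\Pr[v_i\in Z_T]$ are nonincreasing, and take the sets $D_i$ from Lemma~\ref{lemrand}. By (a) and summation by parts,
$$\mathbb E\sum_{v_i\in Z_T}|D_i|=\sum_i\pi_i|D_i|\le17N\tau\sum_i\pi_i=17N\tau^2\le17N^3.$$
So with probability at least $1/2$, all $v_i\in Z_T$ have $|D_i|\le34N^3$.

Put $\beta=\delta/10$. For large $\nu$ we have $1+\log b\le\beta^2\tau$. By (b), one of the last $\lceil\beta\tau\rceil$ vertices $v_i$ of $Z_T$ has at most $\beta\tau$ predecessors in $Z_T\setminus D_i$. For this vertex,
$$|Z_T\cap D_i|\ge\tau-2\beta\tau-1\ge(1-\delta/4)\tau.$$

Apply Lemma~\ref{lemcont} to all the sets $D_i$ of size at most $34N^3$. This gives at most $b\,2^{O(\log^2N)}$ sets, which do not depend on $T$. We have shown that, with probability at least $1/2$, one of them misses at most $\delta\tau/4$ of the parts in $T$. But each of them misses at least $\delta N/2$ parts overall. By the Chernoff bound for sampling without replacement, a given set has this property with probability at most $e^{-\delta\tau/16}$. Hence
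$$1/2\le2K\cdot2^{O(\log^2N)}e^{-\delta\tau/16}=o(1).$$
This contradiction proves the claim. By~(\ref{disp}), a no-instance therefore has $\OPT>\rho/4$ with probability $1-o(1)$.

\emph{Conclusion.} For large $\nu$ we have $g^2\log K\cdot o(\rho/\log K)\le\rho/4$, so the algorithm distinguishes the two cases with bounded error. The total time is $2^{O(N\tau)}=2^{O(\epsilon\nu+\sqrt\nu)}$, where the constant in the exponent does not depend on $\epsilon$. For small $\epsilon$ this contradicts (H2).
\end{proof}

\section{Approximation algorithms}

The first algorithm applies to every bottleneck problem. For 0--1 costs and uniform weights, its underlying idea is the approximate exhaustive search discussed in~\cite{EKMNS}. To treat arbitrary costs and weights, we search at all scales of the cost vector simultaneously. We will use the fact that the minmax value $\mu=\min_{X\in\Phi}\max_{e\in X}\max_jc_j(e)$ can be found by $O(n)$ calls to $\FBP$ (see~\cite{KZ}). Clearly $\mu/K\le\OPT\le\mu$, and we may assume $\mu>0$.

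\begin{thm}\label{thmgen}
Let $\FBP$ be polynomially solvable. For every positive integer $r$, a solution $X$ with $\OWA(X)\le16r\cdot\OPT$ can be found deterministically in time $\Pi(r)^8$ times a polynomial in the input size.
\end{thm}
\begin{proof}
By trying $O(\log K)$ values, we may assume that we know $V$ with $\OPT\le V\le2\,\OPT$. Let $v_1\ge\dots\ge v_K$ be the sorted costs of an optimal solution $X^*$, and let $v_j=0$ for $j>K$. Put $h=\lfloor\log K\rfloor+1$. For $0\le i<h$ let $a_i=v_{2^i}-v_{2^{i+1}}$, and let $S_i$ consist of the first $\min\{K,2^{i+1}\}$ scenarios in the sorted order. Telescoping and~(\ref{nested}) give
$$\pmb F(X^*)\le\sum_ia_i\one_{S_i},\qquad\sum_ia_iW(2^i)\le\OPT.$$
Round $a_i$ up to the nearest $a_i'$ such that $a_i'W(2^i)$ is a multiple of $V/h$. Then $\sum_ia_i'W(2^i)\le2V$. There are at most $\binom{3h}h\le8K^3$ such vectors $(a_i')$.

Next we build a family $\mathcal U_i$ that contains a superset of every set of at most $2^{i+1}$ scenarios. Let $m=m_r(2^i)\ge2^i$. If $m>K/4$, put $\mathcal U_i=\{[K]\}$. Otherwise split $[K]$ into at most $2^{i+1}K/m$ blocks of size at most $\lceil m/2^i\rceil$, and take all unions of at most $2^{i+1}$ blocks. There are at most $(eK/m)^{2^{i+1}}$ such unions. In both cases every $U\in\mathcal U_i$ has $|U|\le4m$, so $W(|U|)\le4rW(2^i)$. Moreover,
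$$|\mathcal U_i|\le(K/m)^{2^{i+2}}\le\prod_{2^{i-1}<j\le2^i}\big(K/m_r(j)\big)^8,$$
and hence $\prod_i|\mathcal U_i|\le\Pi(r)^8$.

The algorithm tries every vector $(a_i')$ and every choice of sets $U_i\in\mathcal U_i$. For each choice it forms $\pmb u=\sum_ia_i'\one_{U_i}$ and solves $\FBP$ on $\{e:\pmb c(e)\le\pmb u\}$. It returns the best solution found. One of the vectors $\pmb u$ dominates $\pmb F(X^*)$, and the corresponding call returns a solution $X$ with
$$\OWA(X)\le\owa(\pmb u)\le\sum_ia_i'W(|U_i|)\le4r\cdot2V\le16r\cdot\OPT.\qedhere$$
\end{proof}

The definition of $\rho$ and inequality~(\ref{pibound}) give the following.

\begin{cor}\label{corgen}
If $\FBP$ is polynomially solvable, then \textsc{Min-Owa}~$\BP$ is approximable within $16\rho=O(K/\log K)$. For any $A\ge1$, the ratio $16\lceil K/A\rceil$ is attainable in time $e^{8A}$ times a polynomial.
\end{cor}

We now save a second logarithmic factor when $\Phi$ is the set of bases of a matroid. The next lemma adapts the counting of minimal fragments by Park and Pham~\cite{PP} to matroids.

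\begin{lem}\label{lemfrag}
Let $C$ be a set of elements of a matroid of rank $r$, each with a finite set $S_e$ of labels. Let $J$ contain each label $\ell$ independently with probability $p_\ell\in(0,1)$. Scan $C$ in order of nondecreasing $|S_e\setminus J|$. Keep $e$ unless it is spanned by the previously kept elements $f$ with $S_f\setminus J\subseteq S_e\setminus J$. Then
\begin{itemize}
\item[(a)] every $e\in C$ is spanned by the kept elements $f$ with $S_f\setminus J\subseteq S_e\setminus J$;
\item[(b)] the expected number of kept elements is at most $r\max_{e\in C}\prod_{\ell\in S_e}1/p_\ell$.
\end{itemize}
\end{lem}
\begin{proof}
Part (a) is immediate. For each label set $U$ fix a basis $B_U$ of $C[U]=\{e\in C:S_e\subseteq U\}$. Fix $J$ and a label set $D$ disjoint from $J$. Put $U=J\cup D$ and $C'=\{e\in C[U]:D\not\subseteq S_e\}$. Thus $C'$ consists of the elements with $S_e\setminus J\subsetneq D$.

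The kept elements of $C'$ span $C'$ by (a), and they are scanned before all elements with $S_e\setminus J=D$. So the number of kept elements with $S_e\setminus J=D$ is at most
$$\mathrm{rank}(C[U])-\mathrm{rank}(C')\le|\{e\in B_U:D\subseteq S_e\}|.$$
For $D\subseteq U$ we have $\Pr[J=U\setminus D]=\Pr[J=U]\prod_{\ell\in D}(1/p_\ell-1)$. The expectation in (b) is therefore at most
$$\sum_U\Pr[J=U]\sum_{e\in B_U}\sum_{D\subseteq S_e}\prod_{\ell\in D}\Big(\frac1{p_\ell}-1\Big)
=\sum_U\Pr[J=U]\sum_{e\in B_U}\prod_{\ell\in S_e}\frac1{p_\ell}.$$
Since $|B_U|\le r$, part (b) follows.
\end{proof}

The algorithm alternates this lemma with a step that sets frequent labels aside and branches on rare ones. A step of the latter kind appears in the \textsc{Red-Blue Set Cover} algorithm of~\cite{CMV}.

\begin{thm}\label{thmmat}
Let $\Phi$ be the set of bases of a matroid with a polynomial time independence test. Then \textsc{Min-Average}~$\BP$ is approximable within $O(K/\log^2K)$ by a randomized algorithm.
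\end{thm}
\begin{proof}
By Corollary~\ref{corgen} we may assume that $K$ exceeds a large constant. Let $\kappa=\log K$, and let $A=2^h$ be the largest power of two not exceeding $10^{-4}\kappa^2$. If $n\ge2^A$, Corollary~\ref{corgen} gives the ratio $O(K/A)$ in polynomial time. So assume $n<2^A$.

\emph{Labels.} The \emph{total cost} of an element or a solution is the sum of its $K$ costs. By trying $O(\log K)$ scalings, we may assume that an optimal base $X^*$ has total cost between $A/2$ and $A$. Delete the elements of total cost greater than $A$. It suffices to find a base of total cost $O(K)$.

A \emph{label} is a pair $(j,l)\in[K]\times[A]$, and its \emph{price} is $l$. The labels of $e$ are the pairs $(j,\lfloor c_j(e)\rfloor)$ with $c_j(e)\ge1$. Their prices sum to at most $A$. The algorithm will \emph{buy} labels. A base whose labels have all been bought has total cost at most $K$ plus the price paid.

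Every label $(j,l)$ of an element of $X^*$ has $l\le\max_{e\in X^*}c_j(e)$, so there are at most $A$ such labels. For the analysis, fix a set $L^*$ of exactly $A$ labels that contains them.

\emph{Instances.} For $0\le i\le h+1$ put $d_i=A/2^i$. An \emph{instance of level $i$} is a matroid of rank less than $2^A$ whose elements are copies of original elements, partitioned into \emph{classes}. Each element $e$ has a subset $S_e$ of at most $d_i$ of its labels, called \emph{open}. Each class has at most $iA\sqrt K$ \emph{reserved} labels. Every label of $e$ is open, or reserved by the class of $e$, or already bought. The input is an instance of level 0 with one class and all labels open.

\emph{The algorithm.} The following recursive procedure returns a base of an instance and buys all its labels.

At level $h+1$ no label is open. Repeatedly select a class that most increases the rank of the union of the selected classes, until this union spans. Buy the labels reserved by the selected classes and return a base in their union.

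At level $i\le h$, repeat the following \emph{round} while the current rank $r$ is positive. Steps 1 and 2 work on a fresh copy of the current instance.
\begin{enumerate}
\item Buy a random set $J$ that contains each label $(j,l)$ independently with probability $2^{-(i+1)^2}l^{-3}$. In each class retain only the elements kept by Lemma~\ref{lemfrag}. Remove $J$ from all sets $S_e$.
\item For a class $C$ and a sequence $Q$ of labels, let $C_Q$ consist of the elements of $C$ in which all labels of $Q$ are open. If $C_Q\ne\emptyset$, let $P(Q)$ consist of the labels open in at least $|C_Q|/\sqrt K$ elements of $C_Q$. Thus $|P(Q)|\le A\sqrt K$. Call $Q=(q_1,\dots,q_s)$, $s\ge0$, \emph{admissible} for $C$ if $C_Q\ne\emptyset$ and $q_k\notin P(q_1,\dots,q_{k-1})$ for all $k$. In that case
\begin{equation}\label{shrink}
|C_Q|\le|C|K^{-s/2}.
\end{equation}
For each $C$ and each admissible $Q$ create a new class. It contains a copy of every $e\in C_Q$ with $|S_e\setminus P(Q)|\le d_i/2$, and the open labels of this copy are $S_e\setminus P(Q)$. The new class reserves $P(Q)$ and the labels reserved by $C$.
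\item Form a matroid on the new classes by treating copies of one element as parallel and truncating to rank $r-\lfloor r2^{-d_i}\rfloor$. If the new classes have smaller rank, abandon the run and output any base of the input. Otherwise solve this instance of level $i+1$. Add the corresponding independent set to the answer and contract it in the current instance.
\end{enumerate}

\emph{Running time.} A round divides the rank by at least $2^{d_i}$, so a call at level $i$ has at most $2^i$ rounds. In the whole run there are at most $2^{i(i+1)/2}$ rounds at level $i$. As $h=O(\log\kappa)$, the total number of rounds and calls is $K^{o(1)}$.

By~(\ref{shrink}), admissible sequences have length at most $2\log|C|/\kappa$. An element therefore lies in $C_Q$ for at most $(A+1)^{2\log|C|/\kappa}$ admissible sequences $Q$, and these can be listed by depth-first search. Passing to the next level raises the number of elements to a power of at most $1+2\log(A+1)/\kappa$. Hence all instances have at most $n^{1+o(1)}$ elements, and the running time is polynomial.

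\emph{Good instances.} Put $M_0=1$ and, for $0\le i\le h$,
$$t_i=12+\big\lceil20(i+1)^2d_i/\kappa\big\rceil,\qquad M_{i+1}=M_i(t_i+1)A\,2^{(i+1)t_i}.$$
Since $\sum_{i\ge0}(i+1)^32^{-i}=52$, we have
$$\log M_{h+1}\le1040A/\kappa+O(h^2)\le\kappa/4.$$
So $M_i\le K^{1/4}$ for all $i$. Call an instance of level $i$ \emph{good} if it has a base that lies in at most $M_i$ classes and has all its open labels in $L^*$. The input is good, and contraction preserves goodness. We claim that a round applied to a good instance produces a good instance of the required rank with probability at least $1-1/K$.

Write $d=d_i$ and $t=t_i$, and call the at most $M_i$ classes of a witnessing base \emph{relevant}. By Lemma~\ref{lemfrag}(a), after Step 1 they still contain a base $B$ with all open labels in $L^*$.

The prices in any set $S_e$ sum to at most $A$. Pad them with ones to $d$ numbers. By the inequality of arithmetic and geometric means, their product is at most $(1+A/d)^d\le2^{(i+1)d}$. Thus
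$$\prod_{\ell\in S_e}1/p_\ell\le2^{(i+1)^2d+3(i+1)d}\le2^{4(i+1)^2d}.$$
By Lemma~\ref{lemfrag}(b) and Markov's inequality, with probability at least $1-1/K$ the relevant classes retain at most $K^2r\,2^{4(i+1)^2d}$ elements in total. Suppose that this happens.

Let $e\in B$ belong to the class $C$. Say that $Q\in(L^*)^t$ \emph{catches} $e$ if
\begin{itemize}
\item[(i)] $e$ has a copy in the new class of some admissible prefix of $Q$, or
\item[(ii)] $Q$ is admissible for $C$ and $e\in C_Q$.
\end{itemize}
Draw $Q$ uniformly, one label at a time. Suppose that the current prefix $Q'$ is admissible and $e\in C_{Q'}$, as holds for the empty prefix. If $e$ has no copy in the new class of $Q'$, then $S_e\setminus P(Q')$ contains more than $d/2$ labels, all in $L^*$. The next label is one of them with probability at least $d/(2A)=2^{-(i+1)}$, and then the longer prefix has the same two properties. So $Q$ catches $e$ with probability at least $2^{-(i+1)t}$.

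Since $re^{-A}<1$, there are $A\,2^{(i+1)t}$ sequences that together catch all of $B$. By~(\ref{shrink}) and $2^{i+1}\le2A\le K^{1/4}$, the number of elements of $B$ that they catch through (ii) is at most
$$A\,2^{(i+1)t}K^{-t/2}\cdot K^2r\,2^{4(i+1)^2d}\le rK^{3-t/4}2^{4(i+1)^2d}\le r2^{-d}.$$
So at least $r-\lfloor r2^{-d}\rfloor$ elements of $B$ are caught through (i). Choose one such copy of each. These copies are independent before truncation, lie in at most $M_{i+1}$ new classes, and have all their open labels in $L^*$. They contain a base of the truncated matroid, which proves the claim.

There are $K^{o(1)}$ rounds, each with fresh randomness. Hence, with probability $1-o(1)$, all instances are good and the run is not abandoned.

\emph{The price.} The expected price of all the sets $J$ is at most
$$\sum_{i\ge0}2^{i(i+1)/2}\,2^{-(i+1)^2}K\sum_{l\ge1}l^{-2}\le2K.$$
So their price is at most $20K$ with probability at least $9/10$.

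In a good instance of level $h+1$, each greedy step removes at least a fraction $1/M_{h+1}$ of the missing rank. The rank is less than $2^A$, so at most $AM_{h+1}\le AK^{1/4}$ classes are selected. The labels reserved by one class cost at most $(h+1)A^2\sqrt K$. Over all calls this amounts to $K^{3/4+o(1)}\le K$.

With probability at least $2/3$ we thus obtain a base of total cost at most $22K$. The optimal total cost is at least $A/2$, so the ratio is at most $44K/A=O(K/\log^2K)$.
\end{proof}

Together with Section~\ref{sechard}, this answers the question of~\cite{KZ}.

\begin{cor}
\textsc{Min-Average Bottleneck Path}, \textsc{Cut} and \textsc{Assignment} are approximable within $O(K/\log K)$ and, under (H1), not within $o(K/\log K)$. \textsc{Min-Average Bottleneck Spanning Tree} is approximable within $O(K/\log^2K)$ and, under (H2), not within $o(K/\log^2K)$.
\end{cor}

\section{Summary}

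Table~\ref{tabsum} compares the new bounds with the ratios of~\cite{KZ}. The lower bounds for the average are unlikely to be provable as NP-hardness results. Indeed, Corollary~\ref{corgen} attains the ratio $O(K/\log^3K)$ in quasi-polynomial time, so such a proof would give quasi-polynomial algorithms for all of NP. For spanning trees with general nonincreasing weights, a factor of order $\log K$ remains between our bounds. We also do not know whether Theorem~\ref{thmmat} can be derandomized, or whether ETH suffices in Theorem~\ref{thmtree}.

\begin{table}[ht]
\centering\small
\caption{Approximability of \textsc{Min-Owa}~$\BP$ for unbounded $K$.}\label{tabsum}
\begin{tabular}{ll|l|ll}\hline
Problem & Weights & Ratio in~\cite{KZ} & New ratio & Excluded ratio\\ \hline
Path, Cut, Assignment & uniform & $K$ & $O(K/\log K)$ & $o(K/\log K)$, (H1)\\
 & nonincreasing & $1/w_1$ & $16\rho$ & $o(\rho)$, (H1)\\ \hline
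Spanning Tree & uniform & $K$ & $O(K/\log^2K)$ & $o(K/\log^2K)$, (H2)\\
 & nonincreasing & $1/w_1$ & $16\rho$ & $o(\rho/\log K)$, (H2)\\ \hline
\end{tabular}
\end{table}

\end{document}
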